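\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=2pt}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\mathcal G}

\title{The Sharp Information Gap of Strategic Buying Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that shops on a consumer's behalf often has to learn how a seller sets prices during the same window in which it must buy. We study the surplus that it loses to an oracle who knows the price-adjustment distribution. For regular one-parameter families with lower-tail exponent $\alpha$, Fu and Hu (2026) bound this information gap by a multiple of $T^{-1/\alpha}+\sqrt{\log T/T}$, where $T$ is the length of the window. We show that, under the same assumptions, the worst-case gap has exact order $\min\{T^{-1/\alpha},\sqrt{\log T/T}\}$. This rate is strictly faster for every $\alpha$. Each term also needs only part of the assumptions. In particular, the bound $\sqrt{\log T/T}$ holds with no condition on the lower tail and for parameters of any dimension, with a constant that does not depend on the dimension. It follows from a general result: the gap is at most of the order of the error in estimating the oracle's threshold from $T/\log T$ prices. The matching lower bound shows that the logarithm is necessary when $\alpha>2$, and that no faster rate holds even if the constant may depend on the family and the prior.
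\end{abstract}

\section{Introduction}\label{sec:intro}

A consumer can now hand a purchase to a software agent, together with a valuation and a deadline. The agent watches the posted price and chooses when to buy. Its choice depends on how likely the seller is to post a lower price, and for a new product or an unfamiliar seller this must be learned while the deadline approaches. A designer who is deciding how much to invest in price data needs to know what this learning costs.

\citet{FuHu} formulate the question as follows. Prices are revised at Poisson times, and each new price is drawn from a distribution $H_\theta$ whose parameter has prior $\hat\pi$. The \emph{information gap} $\Gap(T,\hat\pi)$ is the expected surplus of an oracle who knows $\theta$, minus that of the optimal Bayesian agent, in a window of length $T$. They assume that prices within $x$ of the lowest possible price have probability at least $cx^\alpha$, that $H_\theta$ is Lipschitz in a scalar $\theta$, and that the likelihood and the prior are strongly log-concave. Their long-window result (Proposition~6) is
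\begin{equation}\label{eq:FH}
\Gap(T,\hat\pi)\le C\left(T^{-1/\alpha}+\sqrt{\frac{\log(eT)}{T}}\right),\qquad T\ge1.
\end{equation}
The proof uses a policy that only observes during the first half of the window. The first term pays for the delay and the second for the estimation error that remains.

We show that the agent pays only the smaller of these two terms, and that it cannot do better. Under the same assumptions, the worst-case gap has exact order
\begin{equation}\label{eq:rate}
R_\alpha(T):=\min\left\{T^{-1/\alpha},\ \sqrt{\frac{\log(eT)}{T}}\right\}.
\end{equation}
The argument has three parts.

The first part bounds the gap by a multiple of $\sqrt{\log T/T}$ without using the lower tail. For any price distribution, prices that lie noticeably below the oracle's threshold arrive at rate $O(\log T/T)$ early in the window. The agent therefore sees about $T/\log T$ prices before its decisions matter much. We use this fact in a policy that can buy almost from the start, and that demands a safety margin which shrinks as prices accumulate. The analysis needs an error bound for the estimated threshold only at one time-to-go at a time. For this reason the result does not depend on the dimension of $\theta$.

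The second part bounds the gap by a multiple of $T^{-1/\alpha}$ using the lower tail alone. Here the agent does not estimate $\theta$. It compares each price with the lowest prices it has seen, as in the secretary problem.

The third part is the lower bound. The hard instances have a rare and narrow band of discounts, well below all more common prices. If discounts have probability $1/m$, the oracle starts to choose among them only when the window is long enough to make missing all of them very unlikely. For $\alpha>2$ this can require a window of order $m\log m$. The first discount still arrives after about $m$ prices, so the agent must decide with an estimation error of order $m^{-1/2}$, which is $\sqrt{\log T/T}$. Stacking such bands gives a single instance that is hard along an infinite sequence of windows.

Table~\ref{tab:rates} compares the results with \eqref{eq:FH}.

\begin{table}[ht]
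\centering
\caption{Order of the Information Gap in Long Windows}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Lower tail & Upper bound \eqref{eq:FH} & Exact worst case (this paper)\\
\midrule
$\alpha<2$ & $\sqrt{\log T/T}$ & $T^{-1/\alpha}$\\
$\alpha=2$ & $\sqrt{\log T/T}$ & $T^{-1/2}$\\
$\alpha>2$ & $T^{-1/\alpha}$ & $\sqrt{\log T/T}$\\
Unrestricted, $\theta$ of any dimension & not covered & $\sqrt{\log T/T}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Literature Review}\label{sec:lit}

The closest work is \citet{FuHu}. We take from it the model, the information gap, the differential equation for the oracle's threshold, and the Lipschitz continuity of that threshold. Their model belongs to the literature on search and asset selling, which includes stopping with Poisson offers \citep{Karlin,Elfving} and Bayesian learning of the offer distribution \citep{Rothschild,Albright,Rosenfield}. That literature mainly characterizes optimal policies, whereas we measure their loss against an oracle.

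A second stream studies stopping rules that use no distributional model. Rules based on relative ranks can keep the rank of the selected item bounded in expectation \citep{CMRS,GianiniSamuels}. \citet{GZ} show that a rank-based rule is first-order optimal, and nearly rate optimal, over nonparametric classes. Our $T^{-1/\alpha}$ upper bound applies this idea, and we claim no novelty for its method. Against a prophet, and with no restriction on the distribution, the best ratio is $1/e$ \citep{CDFS}. \citet{Amani} study how a prior with finite support changes this ratio, and how to approximate the Bayesian policy efficiently.

A third stream considers parametric families. \citet{Petruccelli} and \citet{Samuels} show that an unknown endpoint can have a cost that does not vanish on the scale of the best observations. \citet{RZZ} analyze explore-then-commit rules under discounting and find that an overly selective threshold is much more harmful than an overly lenient one. \citet{KGP} combine exploration with confidence bounds to attain the full-information asymptotic competitive ratio in an exponential-type family, with the full-information convergence rate for power distributions with a known endpoint. \citet{Paindaveine} obtains the minimax rate against an oracle in the last-success problem. These results concern specific families. Our $\sqrt{\log T/T}$ bound places no restriction on the shape of the tail, and we are not aware of an earlier lower bound of this order.

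Several of our tools are standard. The regret identity in Lemma~\ref{lem:identity} is a performance-difference formula \citep{KakadeLangford}. Like \citet{FuHu}, we control the posterior with the inequality of \citet{BL}. The lower bound uses Le Cam's two-point method \citep[Chapter~2]{Tsybakov}. Combining hard instances at many scales into one is a familiar device in statistical learning \citep{AntosLugosi}, used recently for pricing by \citet{HKMV}.

\section{Purchase-Timing Environment}\label{sec:model}

\paragraph{Decision primitives.}
The consumer has valuation $v>0$, the window has length $T$, and adjustments arrive at a known Poisson rate $\lambda$. We rescale time so that the rate is one and the window is $[0,n]$, where
\[
n:=\lambda T .
\]
Let $r_1<r_2<\cdots$ be the adjustment times, let $r_0=0$, and let $N_t$ count the adjustments up to time $t$. A parameter $\theta$ is drawn from $\hat\pi$. Given $\theta$, the prices $Y_0,Y_1,\dots$ are i.i.d.\ with distribution $H_\theta$ on $[0,\infty)$. The adjustment times are independent of the parameter and the prices. The posted price is $P_t=Y_i$ for $t\in[r_i,r_{i+1})$.

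A policy $\mathcal A$ observes the price path, stops at a time $\tau\le n$, and earns $(v-P_\tau)^+$. We call $X=\min\{Y,v\}$ the \emph{cost} of a price $Y$. The surplus is $v$ minus the cost, so the agent minimizes expected cost.

\paragraph{Oracle benchmark.}
Write $G_\theta(x):=\E_\theta[(x-X)^+]$, and let $b^\theta$ solve
\begin{equation}\label{eq:ode}
(b^\theta)'(s)=-G_\theta\bigl(b^\theta(s)\bigr),\qquad b^\theta(0)=\E_\theta[X].
\end{equation}
By Proposition~1 of \citet{FuHu}, $b^\theta(s)$ is the oracle's purchase threshold at time-to-go $s>0$, and the oracle's expected surplus over the whole window is $v-b^\theta(n)$. The regret of a policy and the information gap are therefore
\[
\Reg_\theta(\mathcal A):=\E_\theta[\text{cost of }\mathcal A]-b^\theta(n),
\qquad
\Gap(T,\hat\pi)=\inf_{\mathcal A}\int\Reg_\theta(\mathcal A)\,\hat\pi(d\theta).
\]

\paragraph{Regular instances.}
An \emph{instance} is a family $\{H_\theta:\theta\in\Theta\}$ together with a prior. Densities $h_\theta(x)$ are taken with respect to a common reference measure and are jointly measurable. The distance $W_\infty(H,H')$ is the infimum of the essential supremum of $|Y-Y'|$ over couplings of $Y\sim H$ and $Y'\sim H'$. The following conditions are Assumption~3 of \citet{FuHu}, under which they prove \eqref{eq:FH}.

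\begin{assumption}[\textsc{Regular Instance}]\label{ass:regular}
The set $\Theta\subset\mathbb R$ is a compact interval, and for positive constants $c,\alpha,\varepsilon,L,a_0,a_1$:
\begin{enumerate}
\item For each $\theta$ there is $p_L^\theta\in[0,v)$ with $H_\theta([0,p_L^\theta))=0$ and $H_\theta([p_L^\theta,p_L^\theta+x])\ge cx^\alpha$ for $0\le x\le\varepsilon$.
\item $W_\infty(H_\theta,H_{\theta'})\le L|\theta-\theta'|$ for all $\theta,\theta'$.
\item On the interior of $\Theta$, the prior has a positive $C^2$ density with $-\partial_\theta^2\log\hat\pi\ge a_0$. For each $x$, the set $\Theta(x):=\{\theta:h_\theta(x)>0\}$ is an interval, on whose interior $\log h_\theta(x)$ is twice differentiable with $-\partial_\theta^2\log h_\theta(x)\ge a_1$.
\end{enumerate}
\end{assumption}

Condition (i) can hold only if $c\varepsilon^\alpha\le1$.

\section{The Information Gap in Long Windows}\label{sec:main}

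\subsection{Sharp Rate}

Our main result determines the worst-case gap for every feasible choice of the constants.

\begin{proposition}[\textsc{Sharp Long-Window Information Gap}]\label{prop:main}
Fix positive constants $v,\lambda,c,\alpha,\varepsilon,L,a_0,a_1$ with $c\varepsilon^\alpha\le1$, and let $\mathcal I$ be the class of instances that satisfy Assumption~\ref{ass:regular} with these constants. There are $C,T_0<\infty$, depending only on the constants, such that the following hold with $R_\alpha$ as in \eqref{eq:rate}.
\begin{enumerate}
\item Every instance in $\mathcal I$ satisfies $\Gap(T,\hat\pi)\le C R_\alpha(T)$ for all $T\ge1$.
\item For every $T\ge T_0$, some instance in $\mathcal I$ satisfies $\Gap(T,\hat\pi)\ge R_\alpha(T)/C$.
\item For every positive function $f$ with $f(T)/R_\alpha(T)\to0$, there is one instance in $\mathcal I$, not depending on $T$, with $\limsup_{T\to\infty}\Gap(T,\hat\pi)/f(T)=\infty$.
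\end{enumerate}
\end{proposition}

The right side of \eqref{eq:FH} divided by $R_\alpha(T)$ tends to infinity for every $\alpha$, and it does so polynomially when $\alpha\ne2$. Part (ii) shows that the new rate is exact over the class. Part (iii) shows that it cannot be improved by allowing the constant to depend on the instance. Section~\ref{sec:upper} gives the upper bounds and Section~\ref{sec:lower} the lower bounds. All proofs are in the e-companion.

\subsection{Offers and Regret Accounting}

A posted price remains available until it is revised. It is easier to analyze prices that must be taken or left at once. In the \emph{offer model}, the price $Y_{i-1}$ is shown at time $r_i$, for $1\le i\le N_n$, and is accepted or rejected immediately. An agent who accepts no offer pays the cost of $Y_{N_n}$. Given $\theta$, the offers form a marked Poisson process and the final price is a fresh draw.

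\begin{lemma}[\textsc{Equivalent Offer Model}]\label{lem:offer}
For every prior, the least expected cost is the same in the posted-price model and in the offer model.
\end{lemma}

From now on we work in the offer model. By Lemma~\ref{lem:offer}, a bound on the prior-averaged regret of a policy in that model also holds for the optimal Bayesian agent facing posted prices. The next lemma assigns regret to individual decisions.

\begin{lemma}[\textsc{Regret Identity}]\label{lem:identity}
Charge an offer of cost $x$ at time-to-go $s$ the amount $(x-b^\theta(s))^+$ if it is accepted and $(b^\theta(s)-x)^+$ if it is rejected. Offers after the purchase are not charged. For every policy, $\Reg_\theta(\mathcal A)$ equals the expected total charge under $\theta$. In particular, $b^\theta(s)$ is the least expected cost under $\theta$ in a window of length $s$.
\end{lemma}

We also need three properties of the threshold. The first two are due to \citet{FuHu}.

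\begin{lemma}[\textsc{Oracle Thresholds}]\label{lem:threshold}
For arbitrary price distributions:
\begin{enumerate}
\item $b^\theta$ is non-increasing and convex, with values in $[0,v]$.
\item $|b^\theta(s)-b^{\theta'}(s)|\le W_\infty(H_\theta,H_{\theta'})$ for all $s\ge0$.
\item $\Pbb_\theta\bigl(X\le b^\theta(s)-\delta\bigr)\le\log(v/\delta)/s$ for all $s>0$ and $0<\delta\le v$.
\end{enumerate}
\end{lemma}

Part (iii) will replace the lower-tail condition. It says that prices noticeably below the threshold are rare. If they were common, the oracle would wait for one and its threshold would be lower.

\section{Buying While Learning}\label{sec:upper}

\subsection{Shrinking-Margin Policy}

Suppose that the agent has an estimate $\hat b_k(s)$ of $b^\theta(s)$ based on the first $k$ prices, with error of order $Ak^{-\beta}$. For $n\ge3$, set
\[
m:=\frac{n}{2\log n},\qquad \sigma:=Am^{-\beta},\qquad J:=\lceil2\log_2n\rceil .
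\]
We divide the window into \emph{early epochs} $(n2^{-j-1},n2^{-j}]$ and \emph{late epochs} $(n-n2^{-j},n-n2^{-j-1}]$, for $1\le j\le J$. These cover the window except for two end intervals of total length at most $1/n$.

\begin{definition}[Shrinking-Margin Policy]\label{def:policy}
Fix $\zeta\in(0,1)$. In an epoch $I=(t,t']$, let $\eta_I:=\sigma\max\{1,(m/t)^\zeta\}$. The policy accepts an offer in $I$ at time-to-go $s$ if and only if its cost is at most
\[
\bar b_I(s):=\hat b_{N_t}(s)+2\sigma-\eta_I .
\]
It rejects offers in the two end intervals.
\end{definition}

Well before time $m$, the threshold lies below the estimate. The estimate is poor at that stage, and caution costs little because a good price is unlikely to appear so soon. In epochs that start after time $m$, the threshold lies $\sigma$ above the estimate. The agent can overpay only once, whereas it can reject good prices many times.

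\begin{proposition}[\textsc{From Estimation to Purchase}]\label{prop:reduction}
Consider any instance. Let $\beta\in(0,1)$, and let $q$ satisfy $q\ge2/\beta$ and $q>1/(1-\beta)$. Suppose that, for every $k\ge0$, $\hat b_k(s)$ is a measurable function of $s$ and the first $k$ prices, is non-increasing in $s$, and satisfies
\begin{equation}\label{eq:moment}
\E\bigl|\hat b_k(s)-b^\theta(s)\bigr|^q\le A^q(k+1)^{-q\beta},\qquad 0\le s\le n,
\end{equation}
where $A>0$ and the expectation is over $\theta\sim\hat\pi$ and the prices. Then, for $n\ge3$,
\[
\Gap(T,\hat\pi)\le C_{\beta,q}\,A\left(\frac{\log n}{n}\right)^{\beta}+\frac{3v}{n},
\]
where $C_{\beta,q}$ depends only on $\beta$ and $q$.
\end{proposition}

Condition \eqref{eq:moment} has no supremum over $s$ inside the expectation. This needs care, because the agent tends to buy at moments when its estimate is too high. The proof separates two cases. A low price is rare by Lemma~\ref{lem:threshold}(iii), so such prices sample the error at few moments. If a higher price is accepted, convexity of $b^\theta$ bounds the overpayment by the error at the end of the epoch.

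\subsection{A Bound Free of the Tail and the Dimension}

We apply Proposition~\ref{prop:reduction} to the posterior mean of the threshold. The following assumption is implied by Assumption~\ref{ass:regular}. It drops the lower-tail condition and the strict curvature of the prior, and it allows a vector parameter.

\begin{assumption}[\textsc{Log-Concave Instance}]\label{ass:weak}
The set $\Theta\subseteq\mathbb R^d$ is convex, and $\|\cdot\|$ is the Euclidean norm.
\begin{enumerate}
\item $W_\infty(H_\theta,H_{\theta'})\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.
\item For each $x$, the set $\Theta(x)$ is convex, and $\log h_\theta(x)+a_1\|\theta\|^2/2$ is concave on its interior.
\item The prior has a log-concave Lebesgue density.
\end{enumerate}
\end{assumption}

\begin{proposition}[\textsc{Tail-Free Information Gap}]\label{prop:tailfree}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:weak} and for $n\ge3$,
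\[
\Gap(T,\hat\pi)\le C\left(v+\frac{L}{\sqrt{a_1}}\right)\sqrt{\frac{\log n}{n}} .
\]
\end{proposition}

The radius of a confidence set for $\theta$ would in general grow with $d$. The agent, however, needs only one number at each moment, namely the current threshold, and the posterior variance of that number is bounded independently of $d$.

\subsection{A Bound That Uses Only the Tail}

The other term in \eqref{eq:rate} comes from a rank rule. The agent rejects all offers in $[0,n/2]$. For each $j\ge1$, during $(n-n2^{-j},n-n2^{-j-1}]$ it accepts any offer whose cost is at most the $4^j$-th smallest cost seen in $[0,n/2]$. If fewer than $4^j$ offers arrived in $[0,n/2]$, it uses the threshold $v$.

\begin{proposition}[\textsc{Rank-Based Information Gap}]\label{prop:rank}
Suppose only that Assumption~\ref{ass:regular}(i) holds, with an arbitrary parameter space and prior. There is $C_1$, depending only on $(v,c,\alpha,\varepsilon)$, such that for all $\theta$ and $n>0$ the rank rule has expected cost at most $p_L^\theta+C_1n^{-1/\alpha}$. Consequently,
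\[
\Gap(T,\hat\pi)\le C_1n^{-1/\alpha}
\qquad\text{and}\qquad
b^\theta(s)\le p_L^\theta+C_1s^{-1/\alpha}\quad\text{for all }s>0 .
\]
\end{proposition}

\begin{example}[Two price families]
\citet{FuHu} illustrate \eqref{eq:FH} with the densities $h_\theta(x)\propto e^{\theta x}$ on a bounded interval. There $\alpha=1$, and their bound is $O(\sqrt{\log T/T})$. Proposition~\ref{prop:rank} gives $O(1/T)$. For a thin tail, take $\theta\in[0,1]$ with a uniform prior, and let $h_\theta(x)\propto\exp\{-1/(x-\theta)-(x-\theta)^2/2\}$ for $x>\theta$. No exponent $\alpha$ works, so \eqref{eq:FH} does not apply. Assumption~\ref{ass:weak} holds with $L=a_1=1$, and Proposition~\ref{prop:tailfree} gives $O(\sqrt{\log T/T})$.
\end{example}

\subsection{Extension: Arbitrary Priors}

For a scalar parameter, the agent can use maximum likelihood in place of the posterior mean. No condition on the prior is then needed.

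\begin{proposition}[\textsc{Arbitrary Priors}]\label{prop:anyprior}
Let $\Theta$ be a compact interval. Suppose that Assumption~\ref{ass:weak}(i) and (ii) hold, with concavity on all of $\Theta(x)$. Then the bound of Proposition~\ref{prop:tailfree} holds, with an absolute constant, for every prior on $\Theta$.
\end{proposition}

\section{Buying Under Worst-Case Price Families}\label{sec:lower}

We now construct the instances in Proposition~\ref{prop:main}(ii) and (iii). They have Lebesgue densities that are smooth in $\theta$, and their support does not depend on $\theta$.

Let $\gamma:=\min\{\alpha,1\}$, and let $C_1$ be the constant in Proposition~\ref{prop:rank}. Fix $\rho\in(0,1/40]$ small enough that
\begin{equation}\label{eq:rho}
D:=2C_1(4c/\rho)^{1/\alpha}\ge1
\qquad\text{and}\qquad
\frac{1}{24\rho}\ge5+\log(2D).
\end{equation}
This is possible because $\log D$ grows like $\log(1/\rho)$. The choice depends only on $(v,c,\alpha,\varepsilon)$.

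\subsection{Layered Discount Families}

The building block is a density whose mass moves back and forth between the two ends of the unit interval as $\theta$ increases. Its likelihood is nevertheless log-concave, because each visit to an end uses a different small cell.

\begin{lemma}[\textsc{Oscillating Densities}]\label{lem:block}
There are $a_*>0$ and $M\ge1$, depending only on $\rho$, such that for every $\ell\in(0,1]$ there are densities $k^\ell_\theta$ on $(0,1)$, indexed by $\theta\in[0,1]$, with the following properties.
\begin{enumerate}
\item $k_\theta^\ell(z)$ is smooth in $\theta$, $k^\ell_\theta(z)\ge\rho/2$, and $-\partial_\theta^2\log k^\ell_\theta(z)\ge a_*$.
\item $\bigl\|(k^\ell_\theta)^{1/2}-(k^\ell_{\theta'})^{1/2}\bigr\|_{L^2}\le M|\theta-\theta'|/\ell$.
\item Let $\theta/\ell\in[i,i+1/4]$ for an integer $i$, and let $Z\sim k^\ell_\theta$. With probability at least $1-2\rho$, we have $Z^{1/\gamma}<\rho$ if $i$ is even and $Z^{1/\gamma}>7/8$ if $i$ is odd.
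\end{enumerate}
\end{lemma}

Multiplying the parameter by $u>0$ changes $(L,a_0,a_1)$ to $(L/u,a_0/u^2,a_1/u^2)$ and leaves the gap unchanged. Since $a_*$ does not depend on these three constants, we may assume that $a_1=a_*$, with $L$ and $a_0$ arbitrary.

Put $\kappa:=L\gamma\rho/(2M)$. For real numbers $1=m_0<m_1<\cdots$, define
\begin{equation}\label{eq:scales}
\begin{aligned}
\ell_j&:=2^{-j}m_j^{-1/2}, &
g_j&:=\frac12\Bigl(\frac{\rho}{4cm_j}\Bigr)^{1/\alpha},\\
w_j&:=\min\{g_j/4,\ \kappa\ell_j,\ v/4\},\qquad &
n_j&:=m_j\bigl(4+\log(Dg_j/w_j)\bigr).
\end{aligned}
\end{equation}
We call the sequence \emph{admissible} if
\begin{equation}\label{eq:admissible}
g_{j+1}\le\rho w_j\quad\text{and}\quad m_{j+1}\ge2n_j/\rho\qquad\text{for all }j\ge0 .
\end{equation}
Given $m_j$, both conditions hold for every sufficiently large $m_{j+1}$. Let $\mu_j:=1/m_j$ for $j\ge1$, and let $\mu_0:=1-\sum_{j\ge1}\mu_j$. An admissible sequence has $m_{j+1}\ge2m_j$, so
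\begin{equation}\label{eq:masses}
\sum_{i>j}\mu_i\le\frac{\rho}{n_j}\le\frac{\rho}{m_j}
\qquad\text{and}\qquad
\frac1{2m_j}\le\mu_j\le\frac1{m_j}\qquad\text{for all }j\ge0 .
\end{equation}

\begin{definition}[Layered Instance]\label{def:layered}
Fix an admissible sequence. Let $\Theta=[0,1]$, with prior density proportional to $e^{-a_0\theta^2/2}$. Under $H_\theta$, layer $j$ is chosen with probability $\mu_j$, and the price is
\[
\phi_j(Z):=g_{j+1}+w_jZ^{1/\gamma},\qquad Z\sim k_\theta^{\ell_j}.
\]
\end{definition}

Layer $j$ is a band of width $w_j$ inside $(g_{j+1},2w_j)$, and $2w_j\le\min\{g_j,v\}/2$. Hence the layers are disjoint, all layers $i<j$ lie above $g_j$, and every price equals its cost.

\begin{lemma}[\textsc{Regularity}]\label{lem:regular}
Every layered instance satisfies Assumption~\ref{ass:regular} with the given constants and $p_L^\theta=0$.
\end{lemma}

\subsection{Lower Bound}

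Layer $j$ is designed for the window $n_j$. In that window, two parameters at distance $\ell_j$ lead the oracle to opposite decisions about prices in the middle of the layer.

\begin{lemma}[\textsc{Threshold Separation}]\label{lem:separation}
In a layered instance, let $j\ge1$. Suppose that $\theta/\ell_j\in[i,i+1/4]$ for an even integer $i$ and that $\theta':=\theta+\ell_j\le1$. Then
\[
b^\theta(s)\le w_j/4\qquad\text{and}\qquad b^{\theta'}(s)\ge3w_j/4
\qquad\text{for all }s\in[n_j-m_j,\,n_j].
\]
\end{lemma}

With probability bounded away from zero, such a price arrives by time $m_j$, before the agent can tell the two parameters apart. Either decision is then costly under one of them.

\begin{lemma}[\textsc{Layered Lower Bound}]\label{lem:lower}
There is $c_*>0$, depending only on the constants in Proposition~\ref{prop:main}, such that every layered instance satisfies $\Gap(n_j/\lambda,\hat\pi)\ge c_*w_j$ for all $j\ge1$.
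\end{lemma}

The definition of $w_j$ explains the two regimes. The lower-tail condition limits the width of the band to order $m_j^{-1/\alpha}$, and the Lipschitz condition limits it to order $m_j^{-1/2}$. For $\alpha\le2$, the first limit determines the order and $n_j$ is of order $m_j$. For $\alpha>2$, the band is polynomially narrower than its distance from the layers above, and $n_j$ is of order $m_j\log m_j$. In both cases, for fixed $j$, the width $w_j$ is of order $R_\alpha(n_j/\lambda)$.

\section{Conclusion}

Under the assumptions of \citet{FuHu}, the worst-case information gap has order $\min\{T^{-1/\alpha},\sqrt{\log T/T}\}$. When near-lowest prices are common, a rule that compares prices with past prices attains this order. When they are scarce, a statistical model improves the guarantee, provided that the agent is willing to buy while it is still learning. The relevant sample size is then $T/\log T$, because a decisive price can arrive that early.

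Our results concern worst-case rates. We have not identified the leading constant, and for a fixed instance our lower bound holds along a sequence of windows. A particular family can have a much smaller gap. It would be useful to know which shape restrictions on the price density remove the logarithm, and whether the rate persists when the price distribution follows an unknown trend.

\begin{thebibliography}{99}\small

\bibitem[Albright(1977)]{Albright}
Albright SC (1977) A Bayesian approach to a generalized house selling problem. \emph{Management Science} 24(4):432--440.

\bibitem[AmaniHamedani et~al.(2026)]{Amani}
AmaniHamedani A, Aouad A, I\c{s}{\i}k S, Kesselheim T, Saberi A (2026) Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

\bibitem[Antos and Lugosi(1998)]{AntosLugosi}
Antos A, Lugosi G (1998) Strong minimax lower bounds for learning. \emph{Machine Learning} 30:31--56.

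\bibitem[Bobkov and Ledoux(2000)]{BobkovLedoux}
Bobkov SG, Ledoux M (2000) From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis} 10(5):1028--1052.

\bibitem[Brascamp and Lieb(1976)]{BL}
Brascamp HJ, Lieb EH (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22(4):366--389.

\bibitem[Chow et~al.(1964)]{CMRS}
Chow YS, Moriguti S, Robbins H, Samuels SM (1964) Optimal selection based on relative rank (the ``secretary problem''). \emph{Israel Journal of Mathematics} 2:81--90.

\bibitem[Correa et~al.(2019)]{CDFS}
Correa J, D\"utting P, Fischer F, Schewior K (2019) Prophet inequalities for i.i.d.\ random variables from an unknown distribution. \emph{ACM Conference on Economics and Computation}. arXiv:1811.06114.

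\bibitem[Elfving(1967)]{Elfving}
Elfving G (1967) A persistency problem connected with a point process. \emph{Journal of Applied Probability} 4(1):77--89.

\bibitem[Fu and Hu(2026)]{FuHu}
Fu M, Hu M (2026) Strategic buying agents. arXiv:2607.04708.

\bibitem[Gianini and Samuels(1976)]{GianiniSamuels}
Gianini J, Samuels SM (1976) The infinite secretary problem. \emph{Annals of Probability} 4(3):418--432.

\bibitem[Goldenshluger and Zeevi(2022)]{GZ}
Goldenshluger A, Zeevi A (2022) Optimal stopping of a random sequence with unknown distribution. \emph{Mathematics of Operations Research} 47(1):29--49.

\bibitem[Hanneke et~al.(2026)]{HKMV}
Hanneke S, Kalavasis A, Moran S, Velegkas G (2026) On the learning curves of revenue maximization. arXiv:2604.26922.

\bibitem[Kakade and Langford(2002)]{KakadeLangford}
Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. \emph{International Conference on Machine Learning}, 267--274.

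\bibitem[Karlin(1962)]{Karlin}
Karlin S (1962) Stochastic models and optimal policy for selling an asset. \emph{Studies in Applied Probability and Management Science} (Stanford University Press), 148--158.

\bibitem[Kim et~al.(2026)]{KGP}
Kim J, Grebennikova A, Perchet V (2026) Asymptotically optimal learning for parametric prophet inequalities. arXiv:2606.26893.

\bibitem[Paindaveine(2026)]{Paindaveine}
Paindaveine D (2026) Stopping on the last success with unknown odds: Asymptotic minimax optimality of the plug-in rule. arXiv:2604.07183.

\bibitem[Petruccelli(1980)]{Petruccelli}
Petruccelli JD (1980) On a best choice problem with partial information. \emph{Annals of Statistics} 8(5):1171--1174.

\bibitem[Rosenfield et~al.(1983)]{Rosenfield}
Rosenfield DB, Shapiro RD, Butler DA (1983) Optimal strategies for selling an asset. \emph{Management Science} 29(9):1051--1061.

\bibitem[Rothschild(1974)]{Rothschild}
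Rothschild M (1974) Searching for the lowest price when the distribution of prices is unknown. \emph{Journal of Political Economy} 82(4):689--711.

\bibitem[Russo et~al.(2021)]{RZZ}
Russo D, Zeevi A, Zhang T (2021) Learning to stop with surprisingly few samples. arXiv:2102.10025.

\bibitem[Samuels(1981)]{Samuels}
Samuels SM (1981) Minimax stopping rules when the underlying distribution is uniform. \emph{Journal of the American Statistical Association} 76:188--197.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov AB (2009) \emph{Introduction to Nonparametric Estimation} (Springer, New York).

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\def\theHsection{EC.\arabic{section}}
\def\theHequation{EC.\arabic{equation}}

\begin{center}
{\Large E-Companion for\\[2pt] ``The Sharp Information Gap of Strategic Buying Agents''}
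\end{center}

\section{Proofs for the Offer Model}

\subsection{Proof of Lemma~\ref{lem:offer}}

Take a posted-price policy. At time $r_i$, an agent in the offer model knows the posted-price path on $[0,r_i)$. It can therefore accept $Y_{i-1}$ exactly when the given policy buys during $[r_{i-1},r_i)$. If the given policy buys during $[r_{N_n},n]$, both agents pay the cost of $Y_{N_n}$. Hence the least cost in the offer model is no larger than in the posted-price model.

For the converse, let $\mathcal C(s,\pi)$ be the least expected cost in the offer model with time-to-go $s$, belief $\pi$, and no pending offer. Let $\Phi(\pi,Y)$ be the posterior after one more price $Y$, and let $\E_\pi$ denote expectation under the predictive distribution of $Y$. Conditioning on the first arrival gives the Bellman equation
\[
\mathcal C(s,\pi)=e^{-s}\,\E_\pi[X]+\int_0^s e^{-(s-u)}\,\E_\pi\bigl[\min\{X,\ \mathcal C(u,\Phi(\pi,Y))\}\bigr]\,du .
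\]
For $s\le n$, the right side is a contraction in the supremum norm with modulus $1-e^{-n}$, and the rule that attains the minimum is optimal. Write $\pi_i$ for the posterior given $Y_0,\dots,Y_i$, and $X_i$ for the cost of $Y_i$. The optimal rule accepts $Y_{i-1}$ if and only if $X_{i-1}\le\mathcal C(n-r_i,\pi_{i-1})$.

The displayed equation shows that $\mathcal C$ is continuous in $s$. It is also non-increasing in $s$, because an agent can ignore all offers in an initial interval. Therefore the set
\[
\{t\in[0,n]:X_{i-1}\le\mathcal C(n-t,\pi_{i-1})\}
\]
is either an interval $[t_i^*,n]$ or empty, in which case we put $t_i^*=\infty$. The time $t_i^*$ depends only on $Y_0,\dots,Y_{i-1}$, and the optimal rule accepts $Y_{i-1}$ if and only if $t_i^*\le r_i$.

Now let the posted-price agent buy $Y_{i-1}$ at time $\max\{r_{i-1},t_i^*\}$ if that price is still posted and the window is still open, and let it stop at the deadline if it has not bought earlier. For $r_i\le n$, an agent who has not yet bought then buys $Y_{i-1}$ if and only if $t_i^*<r_i$. Since $\Pbb(t_i^*=r_i)=0$, the two agents pay the same cost almost surely. \qed

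\subsection{Proof of Lemma~\ref{lem:identity}}

Fix $\theta$ and write $b=b^\theta$. Let $x_i$ be the cost of the offer at time $r_i$. Let $\tau$ be the acceptance time, with $\tau=n$ if no offer is accepted, and let $x$ be the accepted cost when $\tau<n$. The final draw has mean $b(0)$, so
\[
\Reg_\theta(\mathcal A)=\E_\theta\bigl[(x-b(n-\tau))\mathbf 1\{\tau<n\}\bigr]+\E_\theta\bigl[b(n-\tau)-b(n)\bigr].
\]
The process $\mathbf 1\{t\le\tau\}$ is predictable. By \eqref{eq:ode} and the compensation formula for marked Poisson processes,
\[
\E_\theta\bigl[b(n-\tau)-b(n)\bigr]=\E_\theta\int_0^\tau G_\theta(b(n-t))\,dt=\E_\theta\sum_{i\ge1:\,r_i\le\tau}\bigl(b(n-r_i)-x_i\bigr)^+ .
\]
Each rejected offer contributes its charge. The accepted offer contributes $(x-b)+(b-x)^+=(x-b)^+$, where $b=b(n-\tau)$. This proves the identity. All charges are nonnegative, and they vanish under the threshold rule $b^\theta$, which gives the last claim. \qed

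\subsection{Proof of Lemma~\ref{lem:threshold}}

\emph{Part (i).} The function $G_\theta$ is nonnegative, non-decreasing, Lipschitz, and zero on $(-\infty,0]$. By \eqref{eq:ode}, $b^\theta$ is non-increasing and stays in $[0,v]$, and its derivative is non-decreasing.

\emph{Part (ii).} Let $u>W_\infty(H_\theta,H_{\theta'})$. The two costs can be coupled so that they differ by at most $u$. Hence $G_{\theta'}(x)\le G_\theta(x+u)$, and $z:=b^\theta-b^{\theta'}-u$ satisfies $z(0)\le0$. Wherever $z>0$,
\[
z'\le G_\theta(b^{\theta'}+u)-G_\theta(b^\theta)\le0 .
\]
Thus $z\le0$ everywhere. Exchange $\theta$ and $\theta'$, and let $u$ decrease to $W_\infty(H_\theta,H_{\theta'})$.

\emph{Part (iii).} Let $x=b^\theta(s)-\delta$ and $p=\Pbb_\theta(X\le x)$. If $x<0$, then $p=0$. Otherwise, the rule that accepts the first offer of cost at most $x$ has expected cost at most $x+ve^{-ps}$ in a window of length $s$. By Lemma~\ref{lem:identity}, this is at least $b^\theta(s)$. Hence $\delta\le ve^{-ps}$. \qed

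\section{Proofs for the Upper Bounds}

\subsection{Proof of Proposition~\ref{prop:reduction}}

We bound the charge of each offer, take expectations, and sum over epochs. Since $q\beta<q-1$, we can fix $\zeta$ with $q\beta/(q-1)<\zeta<1$. We use the policy of Definition~\ref{def:policy} with this $\zeta$. Below, $C$ denotes constants that depend only on $\beta$ and $q$. Put
\[
\delta:=v/n^2,\qquad \Lambda:=\log(v/\delta)=2\log n .
\]
Then $\Lambda\ge2$, $m=n/\Lambda\le n/2$, and $J\le\Lambda/\log2+1\le2\Lambda$. We write $b=b^\theta$.

\medskip\noindent\emph{Step 1: Low offers are rare.}
Consider an epoch $I=(t,t']$, and let $s_I:=n-t'$. An early epoch has $|I|=t\le n/4$ and $s_I\ge n/2$. A late epoch has $|I|=s_I$ and $t\ge n/2$. In both cases the time-to-go in $I$ lies in $[s_I,2s_I]$, and
\begin{equation}\label{eq:count}
\frac{2\Lambda}{s_I}\,|I|\le\frac{4t}{m}.
\end{equation}
Call an offer in $I$ \emph{low} if its cost is at most $b(s_I/2)-\delta$. Given $\theta$ and the history up to time $t$, the low offers in $I$ form a Poisson process. By Lemma~\ref{lem:threshold}(iii), its rate is at most $2\Lambda/s_I$.

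\medskip\noindent\emph{Step 2: Charges.}
Define the excess error
\[
e_I(s):=\bigl(|\hat b_{N_t}(s)-b(s)|-\eta_I\bigr)^+ .
\]
It is determined by $\theta$ and the history up to time $t$. The definition of $\bar b_I$ gives
\begin{equation}\label{eq:twosided}
\bar b_I(s)-b(s)\le2\sigma+e_I(s),\qquad
b(s)-\bar b_I(s)\le2(\eta_I-\sigma)+e_I(s).
\end{equation}
Consider an offer in $I$ with cost $x$ and time-to-go $s$. There are four cases.
\begin{enumerate}[label=(\alph*)]
\item It is rejected and low. Then $x>\bar b_I(s)$, so its charge is at most $2(\eta_I-\sigma)+e_I(s)$.
\item It is rejected and not low. Then $x>b(s_I/2)-\delta\ge b(s)-\delta$, so its charge is at most $\delta$.
\item It is accepted and low. Then $x\le\bar b_I(s)$, so its charge is at most $2\sigma+e_I(s)$.
\item It is accepted and not low. Since $b$ is convex and non-increasing, and $0\le s-s_I\le s_I$,
\[
b(s_I)-b(s)\le2\bigl(b(s_I/2)-b(s_I)\bigr)\le2\bigl(x+\delta-b(s_I)\bigr).
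\]
Hence $x-b(s)\le3(x-b(s_I))+2\delta$. The estimate is non-increasing, so $x\le\bar b_I(s)\le\bar b_I(s_I)$. By \eqref{eq:twosided}, the charge is at most $6\sigma+2\delta+3e_I(s_I)$.
\end{enumerate}

\noindent\emph{Step 3: Expected charges.}
Let $\psi_I:=\sup_{0\le s\le n}\E[e_I(s)]$. By Step~1 and \eqref{eq:count}, the expected number of low offers in $I$ is at most $4t/m$, and the expected sum of $e_I(s)$ over these offers is at most $(4t/m)\psi_I$. At most one offer is accepted, and the expected number of offers is $n$. Offers in the two end intervals have expected total charge at most $v/n$. Lemmas~\ref{lem:offer} and~\ref{lem:identity} now give
\begin{equation}\label{eq:master}
\Gap(T,\hat\pi)\le\frac vn+(n+2)\delta+6\sigma+\sum_{I=(t,t']}S_I,
\qquad
S_I:=\Bigl(3+\frac{4t}{m}\Bigr)\psi_I+\frac{8t}{m}(\eta_I-\sigma).
\end{equation}
The first two terms add up to at most $3v/n$.

\medskip\noindent\emph{Step 4: Sum over epochs.}
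For an integer $k\ge1$, we have $(N_t+1)^{-k}\le k!\,N_t!/(N_t+k)!$, and the right side has mean at most $k!\,t^{-k}$. Jensen's inequality with $k=\lceil q\beta\rceil$ gives $\E[(N_t+1)^{-q\beta}]\le Ct^{-q\beta}$. The count $N_t$ is independent of $\theta$ and the prices, and $(y-\eta)^+\le y^q\eta^{1-q}$ for $y\ge0$ and $\eta>0$. By \eqref{eq:moment} and $A=\sigma m^\beta$,
\[
\psi_I\le C\sigma^q(m/t)^{q\beta}\,\eta_I^{1-q}.
\]

If $t<m$, the epoch is early and $\eta_I=\sigma(m/t)^\zeta$. Then
\[
S_I\le C\sigma\left[(t/m)^{\zeta(q-1)-q\beta}+(t/m)^{1-\zeta}\right].
\]
Both exponents are positive, and the starting times of consecutive early epochs differ by a factor of two. These epochs therefore contribute at most $C\sigma$ in total.

If $t\ge m$, then $\eta_I=\sigma$. Since $q\beta\ge2$, we get $S_I\le C\sigma m/t$. The early epochs of this kind again form a geometric series and contribute at most $C\sigma$. Each late epoch has $m/t\le2/\Lambda$, and there are $J\le2\Lambda$ of them, so they also contribute at most $C\sigma$.

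Substituting into \eqref{eq:master} yields $\Gap(T,\hat\pi)\le C\sigma+3v/n$, where $\sigma=A(2\log n/n)^\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:tailfree}}

We use the following form of the Brascamp--Lieb inequality \citep{BL,BobkovLedoux}. Suppose that a probability density on $\mathbb R^d$ is $e^{-a\|\theta\|^2/2}$ times a log-concave function, which may vanish outside a convex set, where $a>0$. Then every bounded Lipschitz function $F$ satisfies
\begin{equation}\label{eq:poincare}
\Var(F)\le a^{-1}\,\E\|\nabla F\|^2 .
\end{equation}

Let $\hat b_k(s)$ be the posterior mean of $b^\theta(s)$ given the first $k$ prices. It is non-increasing in $s$ by Lemma~\ref{lem:threshold}(i). Let $k\ge1$. Boundaries of convex sets have Lebesgue measure zero, so Assumption~\ref{ass:weak}(ii) and (iii) show that the posterior satisfies \eqref{eq:poincare} with $a=a_1k$. Fix $s$ and the observed prices, and put $F(\theta):=b^\theta(s)-\hat b_k(s)$. This function is bounded and has posterior mean zero. By Lemma~\ref{lem:threshold}(ii), it is $L$-Lipschitz. Applying \eqref{eq:poincare} under the posterior to $F$ and to $F^2$ gives
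\[
\E[F^2]\le\frac{L^2}{a},\qquad
\E[F^4]=\Var(F^2)+\bigl(\E[F^2]\bigr)^2\le\frac{4L^2}{a}\E[F^2]+\frac{L^4}{a^2}\le\frac{5L^4}{a^2}.
\]
After averaging over the prices, the fourth moment of the error is at most $20L^4a_1^{-2}(k+1)^{-2}$. For $k=0$, the error is at most $v$. Hence \eqref{eq:moment} holds with $\beta=1/2$, $q=4$, and $A=v+3L/\sqrt{a_1}$. Proposition~\ref{prop:reduction} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

Fix $\theta$. Let $Q$ be the quantile function of the cost on $(0,1)$, and set $Q(u)=v$ for $u\ge1$. With $C_0:=c^{-1/\alpha}\max\{1,v/\varepsilon\}$,
\[
Q(u)\le p_L^\theta+C_0u^{1/\alpha}\qquad\text{for all }u>0 .
\]
For $u<c\varepsilon^\alpha$, this follows from the lower-tail condition. For larger $u$, we have $C_0u^{1/\alpha}\ge v$.

Generate the offers from a unit-rate Poisson process on $[0,n]\times(0,\infty)$. A point $(t,u)$ with mark $u<1$ is an offer at time $t$ with cost $Q(u)$, and the other points are not observed. Let $U_j$ be the $4^j$-th smallest mark among the points with $t\le n/2$. Then $\Gamma_j:=nU_j/2$ has the gamma distribution with shape $4^j$ and rate one. The threshold of the rank rule in phase $j$, that is, in $(n-n2^{-j},n-n2^{-j-1}]$, equals $Q(U_j)$.

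Let $j^*$ be the first phase $j$ that contains a point with mark at most $U_j$. Phase $j$ contains no such point with probability
\[
\E\bigl[e^{-2^{-j}\Gamma_j}\bigr]=(1+2^{-j})^{-4^j}\le2^{-2^j}.
\]
Hence $\Pbb(j^*\ge j)\le2^{1-2^{j-1}}$ for $j\ge1$, and $j^*$ is finite almost surely.

The rule pays at most $Q(U_{j^*})$. This is clear if $U_{j^*}\ge1$. Otherwise phase $j^*$ contains an acceptable offer, so the rule buys in that phase or earlier, and its thresholds are non-decreasing. By the Cauchy--Schwarz inequality, its expected cost exceeds $p_L^\theta$ by at most
\[
C_0\Bigl(\frac2n\Bigr)^{1/\alpha}\sum_{j\ge1}\bigl(\E[\Gamma_j^{2/\alpha}]\bigr)^{1/2}\,\Pbb(j^*\ge j)^{1/2}.
\]
The moment $\E[\Gamma_j^{2/\alpha}]$ is at most $4^{2j/\alpha}$ times a constant depending on $\alpha$, so the series is bounded by a constant depending only on $\alpha$. This proves the cost bound. Every cost is at least $p_L^\theta$, so $b^\theta(n)\ge p_L^\theta$, and the bound on the gap follows from Lemma~\ref{lem:offer}. The bound on $b^\theta(s)$ follows from the last claim of Lemma~\ref{lem:identity}. \qed

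\subsection{Proof of Proposition~\ref{prop:anyprior}}

Fix the true $\theta$ and let $k\ge1$. The likelihood $\mathcal L_k$ of the first $k$ prices is almost surely positive at $\theta$, and it is strictly log-concave on the interval where it is positive. The closure of that interval therefore contains a unique point $\hat\theta_k$ such that $\mathcal L_k$ is non-decreasing to the left of $\hat\theta_k$ and non-increasing to its right. If $\hat\theta_k>\theta+z$ with $z>0$, then $\mathcal L_k(\theta+z)\ge\mathcal L_k(\theta)$. Concavity gives
\[
\sqrt{h_\theta(x)h_{\theta+z}(x)}\le e^{-a_1z^2/8}\,h_{\theta+z/2}(x).
\]
Markov's inequality, applied to the square root of the likelihood ratio, yields
\[
\Pbb_\theta(\hat\theta_k>\theta+z)\le\Bigl(\int\sqrt{h_\theta h_{\theta+z}}\Bigr)^k\le e^{-ka_1z^2/8}.
\]
The same bound holds on the other side. Integrating the tails gives $\E_\theta|\hat\theta_k-\theta|^4\le256/(a_1k)^2$. Take $\hat b_k:=b^{\hat\theta_k}$ for $k\ge1$ and $\hat b_0:=0$. By Lemma~\ref{lem:threshold}, condition \eqref{eq:moment} holds for every prior with $\beta=1/2$, $q=4$, and $A=v+6L/\sqrt{a_1}$. Apply Proposition~\ref{prop:reduction}. \qed

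\section{Proofs for the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:block}}

For $i\in\mathbb Z$ and $u\in\mathbb R$, define
\[
\chi_i(u):=\frac{e^{-K(u-i)^2}}{\sum_{k\in\mathbb Z}e^{-K(u-k)^2}}=e^{2Kui-Ki^2-\Psi(u)},
\qquad
\Psi(u):=\log\sum_{k\in\mathbb Z}e^{2Kuk-Kk^2}.
\]
Choose $K$ so large that $\chi_0(u)\ge1-\rho$ on $[0,1/4]$. Since $\chi_i(u)=\chi_0(u-i)$, we then have $\chi_i\ge1-\rho$ on $[i,i+1/4]$. The weights form an exponential family, so
\[
-(\log\chi_i)''=\Psi''=\sum_{k}(\chi_k')^2/\chi_k ,
\]
and $\Psi''(u)$ is $4K^2$ times the variance of the distribution $(\chi_k(u))_k$ on $\mathbb Z$. Thus $\Psi''$ is continuous, positive, and periodic with period one. Put $a_*:=\min\{1/9,\min\Psi''\}$ and $M^2:=\max\{1,\max\Psi''\}$.

Given $\ell$, choose disjoint intervals $\Delta_i$, $i\in\mathbb Z$, with
\[
0<|\Delta_i|\le\min_{\theta\in[0,1]}\chi_i(\theta/\ell).
\]
Place them inside $(0,\rho)$ for even $i$ and inside $((7/8)^\gamma,1)$ for odd $i$. The rest $E$ of $(0,1)$ has positive measure. Split it into two sets $E_+$ and $E_-$ of equal measure, and define
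\[
k_\theta^\ell(z):=
\begin{cases}
(1-\rho)\,\chi_i(\theta/\ell)/|\Delta_i|, & z\in\Delta_i,\\[2pt]
\rho\,(1\pm\theta/2)/|E|, & z\in E_\pm .
\end{cases}
\]
This is a probability density, and it is smooth in $\theta$.

\emph{Part (i).} The density is at least $1-\rho$ on each $\Delta_i$ and at least $\rho/2$ on $E$. The curvature $-\partial_\theta^2\log k_\theta^\ell$ equals $\Psi''(\theta/\ell)/\ell^2$ on $\Delta_i$ and $(2\pm\theta)^{-2}$ on $E_\pm$. Both are at least $a_*$.

\emph{Part (ii).} The Fisher information satisfies
\[
4\bigl\|\partial_\theta(k_\theta^\ell)^{1/2}\bigr\|_{L^2}^2=\int\frac{(\partial_\theta k_\theta^\ell)^2}{k_\theta^\ell}\le(1-\rho)\frac{M^2}{\ell^2}+\frac\rho2\le\frac{M^2}{\ell^2}.
\]
Integrate in $\theta$ and apply Minkowski's inequality.

\emph{Part (iii).} We have $Z\in\Delta_i$ with probability at least $(1-\rho)^2\ge1-2\rho$. On this event, $Z^{1/\gamma}\le Z<\rho$ if $i$ is even, and $Z^{1/\gamma}>7/8$ if $i$ is odd. \qed

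\subsection{Proof of Lemma~\ref{lem:regular}}

\emph{Lower tail.} Let $2g_{j+1}\le x\le2g_j$. Then $(x-g_{j+1})/w_j\ge x/(2g_j)$, and $x/(2g_j)\le1$. Using Lemma~\ref{lem:block}(i), \eqref{eq:masses}, and $\gamma\le\alpha$, we obtain
\[
H_\theta([0,x])\ge\mu_j\,\frac\rho2\Bigl(\frac{x}{2g_j}\Bigr)^{\gamma}\ge\frac{\rho}{4m_j}\Bigl(\frac{x}{2g_j}\Bigr)^{\alpha}=cx^\alpha .
\]
Since $g_j\to0$, this covers $0<x\le2g_0$. For $2g_0<x\le\varepsilon$, we have $H_\theta([0,x])=1\ge c\varepsilon^\alpha\ge cx^\alpha$.

\emph{Lipschitz continuity.} Total variation distance is at most the $L^2$ distance between square roots of densities. By Lemma~\ref{lem:block}(ii), the distribution functions of $k_\theta^{\ell_j}$ and $k_{\theta'}^{\ell_j}$ therefore differ by at most $M|\theta-\theta'|/\ell_j$. Both densities are at least $\rho/2$, so the quantile functions differ by at most $2M|\theta-\theta'|/(\rho\ell_j)$. The map $\phi_j$ is $(w_j/\gamma)$-Lipschitz. Couple the two prices by using the same layer and the same quantile. Since $w_j\le\kappa\ell_j$, they differ by at most
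\[
\frac{2Mw_j}{\gamma\rho\ell_j}\,|\theta-\theta'|\le L|\theta-\theta'| .
\]

\emph{Curvature.} At a price $x=\phi_j(z)$ with $z\in(0,1)$, the Lebesgue density $h_\theta(x)$ is $k_\theta^{\ell_j}(z)$ times a positive factor that does not depend on $\theta$. Thus $\Theta(x)=[0,1]$, and Lemma~\ref{lem:block}(i) gives curvature at least $a_*=a_1$. At every other price the density is zero for all $\theta$. The prior has curvature $a_0$. \qed

\subsection{Proof of Lemma~\ref{lem:separation}}

Write $m,n,g,w$ for $m_j,n_j,g_j,w_j$.

\medskip\noindent\emph{The threshold under $\theta$.}
By Lemma~\ref{lem:block}(iii) and \eqref{eq:admissible}, the mean price in layer $j$ is at most $g_{j+1}+3\rho w\le4\rho w\le w/10$. Proposition~\ref{prop:rank} and Lemma~\ref{lem:regular} give $b^\theta(m)\le C_1m^{-1/\alpha}=Dg$. Starting from time-to-go $s\ge n-m$, accept the first offer from layer $j$ until the time-to-go reaches $m$, and act optimally afterward. Offers from layer $j$ arrive at rate $1/m$, and $(s-m)/m\ge2+\log(Dg/w)$. Since $b^\theta(s)$ is the least expected cost,
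\[
b^\theta(s)\le\frac w{10}+e^{-(s-m)/m}Dg\le\Bigl(\frac1{10}+e^{-2}\Bigr)w<\frac w4 .
\]

\noindent\emph{The threshold under $\theta'$.}
The layers $i<j$ lie above $g$, and $g\ge4w$. By Lemma~\ref{lem:block}(iii) and \eqref{eq:masses},
\[
\Pbb_{\theta'}(X\le g/2)\le\frac1m+\frac1n,\qquad
\Pbb_{\theta'}(X\le7w/8)\le\frac{3\rho}{m}.
\]
Hence $G_{\theta'}(x)\le(1/m+1/n)x$ for $0\le x\le g/2$, and $G_{\theta'}(x)\le3\rho w/m$ for $x\le7w/8$. Also, $b^{\theta'}(0)\ge\mu_0g_1\ge g/2$. To reach $3w/4$, the solution of \eqref{eq:ode} must cross both $[w,g/2]$ and $[3w/4,7w/8]$. This takes time at least
\[
\frac{\log(g/(2w))}{1/m+1/n}+\frac{m}{24\rho}
\ \ge\ m\Bigl(\log\frac{g}{2w}-1+\frac1{24\rho}\Bigr)
\ \ge\ m\Bigl(4+\log\frac{Dg}{w}\Bigr)=n .
\]
The first inequality uses $(1/m+1/n)^{-1}\ge m(1-m/n)$ and $0\le(m/n)\log(g/(2w))\le1$. The second uses \eqref{eq:rho}. Thus $b^{\theta'}(s)\ge3w/4$ for all $s\le n$. \qed

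\subsection{Proof of Lemma~\ref{lem:lower}}

Fix $j\ge1$, and write $m,n,w,\ell$ for $m_j,n_j,w_j,\ell_j$. Fix a policy $\mathcal A$ for the window $[0,n]$. Let $\theta$ and $\theta'=\theta+\ell$ be as in Lemma~\ref{lem:separation}.

\medskip\noindent\emph{Step 1: A costly decision.}
Let $B:=[3w/8,5w/8]$. Let $\Omega$ be the event that all offers generated in $[0,m]$ have price at least $3w/8$ and that at least one lies in $B$. This event refers to the whole offer process, whether or not the policy has stopped. Suppose that $\Omega$ occurs. If the policy accepts an offer by time $m$, its charge under $\theta$ is at least $w/8$, by Lemma~\ref{lem:separation}. Otherwise it rejects an offer in $B$, and its charge under $\theta'$ is at least $w/8$.

Let $\Pbb$ and $\Pbb'$ be the laws of the offer process on $[0,m]$ under $\theta$ and $\theta'$. Given this process, the probability that the policy accepts by time $m$ does not depend on the parameter. Lemma~\ref{lem:identity} and the Cauchy--Schwarz inequality give
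\begin{equation}\label{eq:lecam}
\Reg_\theta(\mathcal A)+\Reg_{\theta'}(\mathcal A)\ge\frac w8\int_\Omega\min\{d\Pbb,d\Pbb'\}\ge\frac w{16}\Bigl(\int_\Omega\sqrt{d\Pbb\,d\Pbb'}\Bigr)^2 .
\end{equation}

\noindent\emph{Step 2: The two laws overlap.}
Put $\nu:=\int_{3w/8}^\infty\sqrt{h_\theta h_{\theta'}}\,dx$ and $\nu_B:=\int_B\sqrt{h_\theta h_{\theta'}}\,dx$. The arrival times have the same law under both parameters. Conditioning on their number gives
\begin{equation}\label{eq:affinity}
\int_\Omega\sqrt{d\Pbb\,d\Pbb'}=\sum_{k\ge0}e^{-m}\frac{m^k}{k!}\bigl(\nu^k-(\nu-\nu_B)^k\bigr)=e^{-m(1-\nu)}\bigl(1-e^{-m\nu_B}\bigr).
\end{equation}
The interval $B$ lies in layer $j$, because $g_{j+1}\le\rho w$. Since $\phi_j$ is $(w/\gamma)$-Lipschitz, $\phi_j^{-1}(B)$ has length at least $\gamma/4$. Lemma~\ref{lem:block}(i) then yields $m\nu_B\ge\rho\gamma/8$.

Every layer $i<j$ lies above $3w/8$. By Lemma~\ref{lem:block}(ii), it contributes at least $\mu_i\bigl(1-M^2\ell^2/(2\ell_i^2)\bigr)$ to $\nu$. We have $\mu_i/\ell_i^2\le4^i$ and $\ell^2=4^{-j}/m$. Therefore
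\[
m(1-\nu)\le m\sum_{i\ge j}\mu_i+\frac{M^2}{2}\sum_{i<j}4^{i-j}\le2+\frac{M^2}{6}.
\]
Combining these bounds with \eqref{eq:lecam} and \eqref{eq:affinity}, we obtain
\[
\Reg_\theta(\mathcal A)+\Reg_{\theta+\ell}(\mathcal A)\ge c_0w,
\qquad
c_0:=\tfrac1{16}\,e^{-4-M^2/3}\bigl(1-e^{-\rho\gamma/8}\bigr)^2 .
\]

\noindent\emph{Step 3: Average over the prior.}
Let $S$ be the union of the intervals $[2k\ell,(2k+1/4)\ell]$ over the integers $0\le k<\lfloor1/(2\ell)\rfloor$. Since $\ell\le1/2$, it has length at least $1/16$. Every $\theta\in S$ satisfies the hypothesis of Lemma~\ref{lem:separation}, and $S$ and $S+\ell$ are disjoint subsets of $[0,1]$. The prior density is at least $e^{-a_0/2}$, and regret is nonnegative. Hence
\[
\int\Reg_\theta(\mathcal A)\,\hat\pi(d\theta)\ge e^{-a_0/2}\int_S\bigl(\Reg_\theta(\mathcal A)+\Reg_{\theta+\ell}(\mathcal A)\bigr)d\theta\ge\frac{e^{-a_0/2}c_0}{16}\,w .
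\]
By Lemma~\ref{lem:offer}, the claim holds with $c_*:=e^{-a_0/2}c_0/16$. \qed

\section{Proof of Proposition~\ref{prop:main}}

\emph{Part (i).} Assumption~\ref{ass:regular} implies the hypotheses of both Propositions~\ref{prop:tailfree} and~\ref{prop:rank}. For $\lambda T\ge3$, take the smaller of their bounds. For $1\le T<3/\lambda$, use $\Gap(T,\hat\pi)\le v$.

\medskip
For the other two parts, fix $j\ge1$. By \eqref{eq:scales}, $w_j$ and $n_j$ are continuous functions of $m_j$ alone, and $n_j\ge4m_j$. Let $m_j\to\infty$. If $\alpha\le2$, then $g_j/w_j$ stays bounded, so $n_j$ is of order $m_j$ and $w_j$ is of order $n_j^{-1/\alpha}$. If $\alpha>2$, then eventually $w_j=\kappa2^{-j}m_j^{-1/2}$, and
\[
n_j\sim\Bigl(\frac12-\frac1\alpha\Bigr)m_j\log m_j,
\qquad
w_j\sim\kappa\,2^{-j}\sqrt{\Bigl(\frac12-\frac1\alpha\Bigr)\frac{\log n_j}{n_j}} .
\]
In both cases there are $\xi_j>0$ and $\bar m_j<\infty$, depending only on $j$ and the fixed constants, such that
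\begin{equation}\label{eq:width}
w_j\ge\xi_j\,R_\alpha(n_j/\lambda)\qquad\text{whenever }m_j\ge\bar m_j .
\end{equation}

\emph{Part (ii).} For every sufficiently large $T$, the intermediate value theorem provides $m_1\ge\bar m_1$ that satisfies \eqref{eq:admissible} for $j=0$ and has $n_1=\lambda T$. Extend it to an admissible sequence. The resulting layered instance lies in $\mathcal I$ by Lemma~\ref{lem:regular}. Lemma~\ref{lem:lower} and \eqref{eq:width} give $\Gap(T,\hat\pi)\ge c_*\xi_1R_\alpha(T)$.

\medskip
\emph{Part (iii).} Choose $m_1,m_2,\dots$ in turn. Take each $m_j\ge\bar m_j$ so large that \eqref{eq:admissible} holds for the pair $(m_{j-1},m_j)$ and that $T_j:=n_j/\lambda$ satisfies $f(T_j)\le\xi_jR_\alpha(T_j)/j$. This is possible because $f/R_\alpha\to0$. The sequence defines one layered instance in $\mathcal I$. For this instance, Lemma~\ref{lem:lower} and \eqref{eq:width} give
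\[
\Gap(T_j,\hat\pi)\ge c_*\,j\,f(T_j)\qquad\text{for all }j\ge1 .
\]
Since $T_j\to\infty$, the claim follows. \qed

\end{document}
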